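# The third moment of the partial transpose and the GHZ content of tripartite states

Claude

*Autonomous unpublished manuscript*

## Abstract

The third moment $K=\mathrm{tr}(\rho_{12}^{T_2})^3$ of the partial transpose of a tripartite pure state is symmetric in the three parties and generalizes the Kempe invariant. It is shown here to certify overlap with generalized GHZ states, with bounds that do not involve the dimensions. Let $\lambda$ be the largest eigenvalue of the three one-party density matrices, and let $\kappa=K/\lambda^2$. For every state, $m$ copies have fidelity at least $|\kappa|^{4m}e^{-o(m)}$ with a generalized GHZ state. For real states the exponent 4 improves to 2, which is optimal. For a single copy, the fidelity is bounded below by a positive function of $\kappa$ when $\kappa>1/\sqrt2$, and the infidelity is at most $180(1-\kappa)$. As an application, a state of two $N$-level systems with positive partial transpose, maximally mixed marginals and rank at most $QN$ has regularized fidelity at least $Q^{-8}$ with the separable states.

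## I. Introduction

Three parties can share entanglement in pairs, or collectively as in a Greenberger–Horne–Zeilinger (GHZ) state. The spectra of the reduced density matrices do not tell these apart: two GHZ triples of qubits have the same spectra as three Bell pairs arranged in a triangle. The partial transpose (PT) [1] does distinguish them, starting at its third moment,

$$K(\psi)=\mathrm{tr}\big(\rho_{12}^{T_2}\big)^3 .$$

Here $\psi\in\mathcal H_1\otimes\mathcal H_2\otimes\mathcal H_3$ is a unit vector, the dimensions are finite, and $\rho_i,\rho_{ij}$ are its reduced density matrices.

Bhosale, Tomsovic and Lakshminarayan [2] averaged $K$ over random states. They proved that it is symmetric in the three parties for every state, identified it as a generalization of the three-qubit Kempe invariant [3,4], and suggested that it might measure entanglement. The question taken up here is an inverse one: *what structure must a state have if this moment is large?*

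A generalized GHZ state has the form $\sum_jc_j|e_jf_jg_j\rangle$, where $(e_j),(f_j),(g_j)$ are orthonormal families. Maximizing over such families, define

$$F_s(\psi)=\max\sum_j|\langle e_jf_jg_j|\psi\rangle|^{2s},\qquad F_s^\infty(\psi)=\lim_{m\to\infty}F_s(\psi^{\otimes m})^{1/m}.$$

In $\psi^{\otimes m}$, party $i$ holds $\mathcal H_i^{\otimes m}$. The limit exists by supermultiplicativity. Thus $F=F_1$ is the largest fidelity with a generalized GHZ state, and $F^\infty=F_1^\infty$ is that fidelity per copy. The scale of $K$ is set by

$$t_q=\max_i\mathrm{tr}\,\rho_i^q,\qquad \lambda=\max_i\|\rho_i\|,\qquad \kappa=K/\lambda^2 .$$

One has $|\kappa|\le1$ and $t_5\le\lambda^4$. A state is called *flat* if all three parties have the same dimension $N$ and $\rho_i=I/N$, so that $\kappa=N^2K$. It is called *real* if its coefficients are real in some choice of local orthonormal bases.

**Theorem 1 (many copies).** *Every real state satisfies*

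$$F^\infty\ \ge\ \frac{K^2}{t_5}\ \ge\ \kappa^2,\qquad\qquad \frac{F_3^\infty}{t_3}\ \ge\ \Big(\frac{K}{t_3}\Big)^6. \tag{1}$$

*Every complex state satisfies*

$$F^\infty\ \ge\ \frac{K^4}{t_5^2}\ \ge\ \kappa^4,\qquad\qquad \frac{F_3^\infty}{t_3}\ \ge\ \Big(\frac{K}{t_3}\Big)^{12}. \tag{2}$$

*There are real flat states with $\kappa>0$ arbitrarily small and $F^\infty\le128\kappa^2$.*

The bounds on $F_3^\infty$ compare the third moments before and after PT. They are equalities for every generalized GHZ state.

**Theorem 2 (one copy).** *Every state with $\kappa>1/\sqrt2$ satisfies*

$$F\ \ge\ \tfrac1{144}\big(2\kappa-\kappa^{-1}\big)^8. \tag{3}$$

*Every state satisfies $1-F\le180(1-\kappa)$. Flat states also satisfy $1-\kappa\le36(1-F)$.*

The closest earlier result is due to Nezami and Walter [5]. They showed that a stabilizer state of $p$-level systems contains exactly $S_1+S_2+S_3+\log_pK$ GHZ triples, where the $S_i$ are the one-party entropies in base $p$. They proposed moments of the PT as a route to non-stabilizer states. Their argument rests on the decomposition of a stabilizer state into Bell pairs and GHZ triples, which general states lack.

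Ma and Yuan [6] showed that $K=1$ characterizes product states, and Shin *et al.* [7] related $K$ to controlled teleportation with three qubits. Generalized GHZ states are the unitarily decomposable tensors, whose exact equations were found by Boralevi *et al.* [8]. Perturbation theory for such tensors [9] starts from a tensor already known to be near one. In Theorems 1 and 2 the GHZ state has to be produced from the value of an invariant, uniformly in the dimensions, and Theorem 1 applies however far that value is from its maximum.

Section II collects the forms of $K$ that are needed and a rounding lemma. Section III proves Theorem 1 with a transfer matrix. Section IV and the appendices prove Theorem 2. Section V applies both to states with positive partial transpose (PPT).

## II. The Kempe invariant and product vectors

For an unnormalized tensor $T$, the reduced operators of $|T\rangle\langle T|$ are written $R_i,R_{ij}$. Put

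$$\sigma(T)=\max_i\|R_i\|^{1/2},\qquad \Lambda(T)=\max|\langle abc|T\rangle|,\qquad \Lambda_\infty(T)=\lim_{\ell\to\infty}\Lambda(T^{\otimes\ell})^{1/\ell},$$

where $a,b,c$ are unit vectors. Clearly $\Lambda\le\sigma$. The Hilbert–Schmidt norm is $\|\cdot\|_2$.

### A. The contraction pattern

In components, $K$ contracts three copies of $\psi$ with three of $\bar\psi$, and each $\psi$ shares exactly one index with each $\bar\psi$. Recording the party to which each shared index belongs gives a Latin square of order three. All such squares are related by permuting rows and columns. Hence *every contraction with this property equals $K$*, which also explains the symmetry found in [2]. Moreover $K$ is real and is multiplicative under tensor products.

The six tensors may be allowed to differ. Let $K(w_0,w_1,w_2;x_0,x_1,x_2)$ be the contraction joining index $i$ of $w_u$ to index $i$ of $\bar x_{u+i}$, with subscripts modulo 3. It is unchanged by a simultaneous cyclic shift of the subscripts. It is conjugated by the exchange $w_u\leftrightarrow x_{-u}$.

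A second form uses the matrices $(A_l)_{jk}=\psi_{jkl}$ and the products $v_{ll'l''}=A_lA_{l'}^\dagger A_{l''}$. If $\Pi$ exchanges $l$ and $l''$, then

$$K=\langle v,\Pi v\rangle,\qquad \|v\|^2=\mathrm{tr}[\rho_{12}(\rho_1\otimes\rho_2)]\le\lambda^2 . \tag{4}$$

This proves $|\kappa|\le1$.

### B. From product vectors to GHZ states

Let $a_1,\dots,a_k$ be unit vectors with Gram matrix $G$, in a space of dimension at least $k$. Polar decomposition of the matrix with these columns gives orthonormal vectors $e_j$ such that

$$\sum_j\|a_j-e_j\|^2=\|G^{1/2}-I\|_2^2\le\|G-I\|_2^2 . \tag{5}$$

**Lemma 1.** *Let $\Lambda(T)\le M$ and $0<\eta\le1$. Suppose that a random triple of unit vectors satisfies*

$$\mathbb E|a\rangle\langle a|,\ \ \mathbb E|b\rangle\langle b|,\ \ \mathbb E|c\rangle\langle c|\ \le\ I/n,\qquad \mathbb E|\langle abc|T\rangle|\ge\eta M .$$

*Then $F_s(T)\ge(\eta^2n/36)(\eta M/2)^{2s}$ for $s\ge1$.*

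*Proof.* Each space has dimension at least $n$. Draw $k=\lceil\eta^2n/36\rceil$ independent triples. Each of the three Gram matrices satisfies

$$\mathbb E\|G-I\|_2^2\le k(k-1)/n\le k\eta^2/36 .$$

By (5) and Cauchy–Schwarz, $\mathbb E\sum_j\|a_j-e_j\|\le k\eta/6$, and likewise for the other parties.

Replacing $a_j$ by $e_j$ changes an overlap with $T$ by at most $M\|a_j-e_j\|$. After all three replacements, $\mathbb E\sum_j|\langle e_jf_jg_j|T\rangle|\ge k\eta M/2$. Convexity of $x^{2s}$ completes the proof. ∎

The following standard inequality is also needed:

$$\Lambda(T\otimes S)\le\Lambda(T)\,\sigma(S). \tag{6}$$

To prove it, write $S=\sum_{jk}|j\rangle|k\rangle\otimes M|jk\rangle$, where $\|M\|\le\sigma(S)$. Expand $a=\sum_j a_j\otimes|j\rangle$, $b=\sum_k b_k\otimes|k\rangle$ and $(I\otimes M^\dagger)c=\sum_{jk} c_{jk}\otimes|jk\rangle$. Then

$$|\langle abc|T\otimes S\rangle|\le\Lambda(T)\sum_{jk}\|a_j\|\|b_k\|\|c_{jk}\|\le\Lambda(T)\|M\|.$$

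## III. Many copies

The proof has two parts. A transfer matrix turns a large value of $K$ into one product vector with large overlap. Permuting the copies then turns that vector into a GHZ state.

### A. A transfer matrix

**Lemma 2.** *For any six tensors,*

$$|K(w_0,w_1,w_2;x_0,x_1,x_2)|^2\le\|w_1\|^2\|w_2\|^2\prod_{u=0}^2\sigma(x_u)^2\ \cdot\ \Lambda_\infty(w_0\otimes\bar w_0).$$

*Proof.* Write $x_3=x_0$. The tensor $\bar x_i$ shares its index $i$ with $w_0$. Fixing that index to the value $j$ gives a matrix $X^{(i)}_j$, whose column index is shared with $w_1$ and whose row index is shared with $w_2$. The sums

$$\sum_jX_j^{(i)\dagger}X^{(i)}_j,\qquad \sum_jX^{(i)}_jX_j^{(i)\dagger}$$

are reduced operators of $x_i$, up to transposition. Both are therefore at most $\sigma(x_i)^2I$.

Define

$$H=\sum_{jkl}(w_0)_{jkl}\,X^{(1)}_j\otimes X^{(2)}_k\otimes X^{(3)}_l .$$

With the tensor factors suitably ordered, the contraction is $\langle\bar w_2|H|w_1\rangle$. Its modulus is at most $\|w_1\|\|w_2\|\|H\|$.

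In the expansion of $\mathrm{tr}(H^\dagger H)^\ell$, each trace splits into three factors. Consequently $\mathrm{tr}(H^\dagger H)^\ell$ is the contraction of $(\bar w_0\otimes w_0)^{\otimes\ell}$ with the *product* vector $\alpha^{(1)}\otimes\alpha^{(2)}\otimes\alpha^{(3)}$, where

$$\alpha^{(i)}_{j_1\dots j_{2\ell}}=\mathrm{tr}\big(X^{(i)\dagger}_{j_1}X^{(i)}_{j_2}\cdots X^{(i)\dagger}_{j_{2\ell-1}}X^{(i)}_{j_{2\ell}}\big).$$

Let $D$ bound the local dimensions. Using $|\mathrm{tr}\,Y|^2\le D\|Y\|_2^2$ and summing the indices one at a time gives $\|\alpha^{(i)}\|\le D\,\sigma(x_i)^{2\ell}$. Hence

$$\|H\|^{2\ell}\le\mathrm{tr}(H^\dagger H)^\ell\le D^3\prod_u\sigma(x_u)^{2\ell}\ \Lambda\big((w_0\otimes\bar w_0)^{\otimes\ell}\big).$$

The dimension disappears on taking $\ell$th roots and letting $\ell\to\infty$. ∎

### B. Permuting the copies

The decomposition used here is familiar from the study of marginal spectra and tensor powers [10,11]. Let $N$ bound the local dimensions of $\psi$. By Schur–Weyl duality, $\mathcal H_i^{\otimes m}$ has at most $(m+1)^N$ isotypic components for the symmetric group $S_m$. The component $\nu$ consists of at most $(m+1)^{N^2}$ copies of an irreducible representation of dimension $d_\nu$. Its projector $P_i^\nu$ is a real linear combination of permutations.

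Thus $\psi^{\otimes m}$ is a sum of at most $(m+1)^{3N}$ pieces

$$T=(P_1^{\nu_1}\otimes P_2^{\nu_2}\otimes P_3^{\nu_3})\,\psi^{\otimes m}.$$

For each piece put $r(T)=\min_id_{\nu_i}$.

A piece is invariant under simultaneous permutation of the copies. Its reduced operator $R_i$ therefore commutes with $S_m$, and each nonzero eigenvalue has multiplicity at least $d_{\nu_i}$. Also $R_i\le\rho_i^{\otimes m}$. It follows that, for $q\ge1$,

$$r(T)\,\sigma(T)^{2q}\le t_q^m,\qquad \|T\|^2\le(m+1)^{N^2}\,r(T)\,\sigma(T)^2 . \tag{7}$$

The second inequality comes from the rank of $R_i$ at a party with the smallest $d_{\nu_i}$.

**Lemma 3.** *Every piece satisfies $r(T)\,\Lambda_\infty(T)^{2s}\le F_s^\infty(\psi)^m$ for $s\ge1$.*

*Proof.* Assume $T\ne0$, and regard $T^{\otimes\ell}$ as a tensor on the ranges of the three projectors $(P_i^{\nu_i})^{\otimes\ell}$. Choose a product vector attaining $\Lambda(T^{\otimes\ell})$. Apply one uniformly random element of $S_m^\ell$ to all three of its factors. The overlap does not change.

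Each averaged one-party projector has trace one and commutes with $S_m^\ell$. Its nonzero eigenvalues have multiplicity at least $r(T)^\ell$, so it is at most $I/r(T)^\ell$.

Apply Lemma 1 with $\eta=1$ and $n=r(T)^\ell$. The orthonormal families obtained lie in the three ranges, where overlaps with $T^{\otimes\ell}$ and with $\psi^{\otimes m\ell}$ agree. Therefore

$$F_s(\psi^{\otimes m\ell})\ge\frac{r(T)^\ell}{36\cdot4^s}\,\Lambda(T^{\otimes\ell})^{2s}.$$

Take $\ell$th roots and let $\ell\to\infty$. ∎

**Proof of (1) and (2).** Assume $K\neq0$. Below, $C_m$ denotes a factor bounded by a polynomial in $m$, with $\psi$ fixed. Take $(s,q)=(1,5)$ or $(3,3)$. In both cases $2-5/q=1/s$.

Expand all six tensors in $K^m=K(\psi^{\otimes m})$ into pieces. Some term satisfies

$$|K|^m\le C_m\,|K(w_0,w_1,w_2;x_0,x_1,x_2)| .$$

Write $r_u=r(w_u)$. By the two symmetries in Sec. II A, it may be assumed that

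$$\prod_ur(x_u)\ge r_0r_1r_2,\qquad r_0\ge r_1,r_2 .$$

Equation (7) then gives

$$\|w_1\|^2\|w_2\|^2\prod_u\sigma(x_u)^2\le C_m\,t_q^{5m/q}\,(r_1r_2)^{1-1/q}(r_0r_1r_2)^{-1/q}\le C_m\,t_q^{5m/q}\,r_0^{1/s},$$

where the last step uses $q\ge2$. By Lemma 2,

$$K^{2m}\le C_m\,t_q^{5m/q}\ r_0^{1/s}\,\Lambda_\infty(w_0\otimes\bar w_0). \tag{8}$$

If $\psi$ is real, then so is $w_0$, and $\Lambda_\infty(w_0\otimes\bar w_0)=\Lambda_\infty(w_0)^2$. Apply Lemma 3, take $m$th roots and let $m\to\infty$. The result is

$$K^2\le t_q^{5/q}\,(F_s^\infty)^{1/s},$$

which is (1).

In general, (6) gives $\Lambda_\infty(w_0\otimes\bar w_0)\le\Lambda_\infty(w_0)\sigma(w_0)$. Lemma 3 and (7) show that

$$r_0^{1/s}\Lambda_\infty(w_0)\sigma(w_0)\le(F_s^\infty\, t_s)^{m/(2s)}.$$

Hence $K^2\le t_q^{5/q}(t_sF_s^\infty)^{1/(2s)}$. Since $t_1=1$, this is (2). ∎

### C. The exponent for real states is optimal

Let $P$ project onto the symmetric subspace of $\mathbb C^d\otimes\mathbb C^d$, which has dimension $D=d(d+1)/2$. Take this subspace as the third party's space, and put

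$$\chi=D^{-1/2}\sum_{j,k}|j\rangle|k\rangle\otimes P|jk\rangle .$$

This state is real and has maximally mixed one-party marginals. Its $\rho_{12}=P/D$ has a PT with one eigenvalue $1/d$ and all others equal to $1/[d(d+1)]$. Thus $K(\chi)\ge d^{-3}$.

Let $\psi$ be the tensor product of the three cyclic rotations of $\chi$. It is real and flat, with $N=d^2D$ between $d^4/2$ and $d^4$. Symmetry and multiplicativity of $K$ give

$$\kappa=N^2K(\chi)^3\ge\frac1{4d}.$$

Writing $P$ as the mean of the identity and the swap expresses $\chi$ as a sum of two terms. Each is a product of two maximally entangled pairs, with coefficient at most $2^{-1/2}$. So $\psi^{\otimes m}$ is a sum of $8^m$ terms with coefficients at most $2^{-3m/2}$.

In each term, every two parties share a maximally entangled state of rank $k=d^{2m}$. The overlap of such a triangle with a product vector is at most $k^{-3/2}$, because $|\mathrm{tr}(abc)|\le\|a\|_2\|b\|_2\|c\|_2$ for matrices. Therefore

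$$F(\psi^{\otimes m})\le N^m\Lambda(\psi^{\otimes m})^2\le(8Nd^{-6})^m,\qquad F^\infty\le8/d^2\le128\kappa^2 .$$

By (1), $\kappa\to0$ as $d\to\infty$. This completes the proof of Theorem 1.

The example also shows why the stabilizer formula of [5] cannot simply be carried over. That formula would assign to $\psi$ a GHZ factor of rank about $N^{3/4}$, although $\psi$ is a superposition of only eight triangles of entangled pairs.

## IV. A single copy

Throughout this section $\kappa>1/\sqrt2$. Set

$$n=1/\lambda,\qquad T=\sqrt n\,\psi,\qquad \eta=(2\kappa-\kappa^{-1})^2 .$$

Then $R_i\le I$, $\|T\|^2=n$ and $K(T)=\kappa n$. Complementary reduced operators have the same nonzero eigenvalues, so $\mathrm{tr}R_{ij}^2\le n$.

### A. The correlation operator

Consider the real Hilbert space of triples $Y=(Y_1,Y_2,Y_3)$ of Hermitian operators, with the Hilbert–Schmidt inner product. Define

$$\Phi_{ij}(Y_j)=\mathrm{tr}_j[R_{ij}Y_j],\qquad (LY)_i=\sum_{j\ne i}\Phi_{ij}(Y_j).$$

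Then $L=C+C^{\mathsf T}$, where $C$ has the three blocks $\Phi_{12},\Phi_{23},\Phi_{31}$. Expansion in orthonormal Hermitian bases gives

$$\|C\|_2^2=\sum_{i<j}\mathrm{tr}R_{ij}^2\le3n,\qquad \mathrm{tr}\,C^3=3\,\mathrm{tr}(R_{12}R_{23}R_{31})=3\kappa n . \tag{9}$$

Identity factors are understood in the last trace, which has the contraction pattern of Sec. II A.

Let $\theta_k$ be the eigenvalues of $L$ that exceed $\sqrt2$, with orthonormal eigenvectors $Y^k$.

**Lemma 4.** $\displaystyle W:=\sum_k(\theta_k^2-2)^2\ge4\eta n$.

*Proof.* Over the complex numbers, the cyclic block structure makes $C$ similar to $e^{2\pi i/3}C$. Its nonzero eigenvalues thus fall into triples related by this rotation. From each triple choose one, $z_j$, with $x_j=\mathrm{Re}\,z_j\ge0$. Schur's inequality, Eq. (9) and $\mathrm{Re}\,z_j^3\le x_j^3$ imply

$$\sum_jx_j^2\le n,\qquad \sum_jx_j^3\ge\kappa n .$$

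Let $\varphi(\theta)=(\theta^2-2)^2$ for $\theta>\sqrt2$, and zero otherwise. Let $h(x)=(2x-x^{-1})^2$ for $x>1/\sqrt2$, and zero otherwise. Both functions are convex and nondecreasing.

In an orthonormal basis that makes $C$ triangular, the numbers $2x_j$ occur on the diagonal of $L$. Hence

$$W=\mathrm{tr}\,\varphi(L)\ge\sum_j\varphi(2x_j)=4\sum_jx_j^2h(x_j)\ge4n\,h(\kappa).$$

The last step is Jensen's inequality with weights $x_j^2/n$, any remaining weight being placed at zero. ∎

### B. Measuring the correlated observables together

The operators $Y_i^k$ need not commute. They can nevertheless be estimated jointly, by passing the measurement repeatedly to the other two parties. The recursion below is an operator version of the Kesten–Stigum second moment computation [12,13], which is the source of the threshold $\sqrt2$. The emergence of classical information on quantum trees is studied in [14].

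Call an *estimator* a choice, for each party $i$, of finitely many positive operators $M_{i\alpha}$ and real numbers $\xi^k_{i\alpha}$ such that

$$\sum_\alpha M_{i\alpha}=I,\qquad \sum_\alpha\xi_{i\alpha}^kM_{i\alpha}=Y_i^k .$$

Its cost is the positive matrix $V_{kl}=\sum_{i,\alpha}\xi^k_{i\alpha}\xi^l_{i\alpha}\,\mathrm{tr}M_{i\alpha}$. Any informationally complete measurements provide an estimator. Write $\Theta=\mathrm{diag}(\theta_k)$.

**Lemma 5.** *For every $\epsilon>0$ there is an estimator with $V\le(1+\epsilon)\,\Theta(\Theta^2-2)^{-1}$.*

*Proof.* Given an estimator, define a new one at party 1 by

$$M'_{1,\beta\gamma}=\mathrm{tr}_{23}\big[|T\rangle\langle T|\,(I\otimes M_{2\beta}\otimes M_{3\gamma})\big],\qquad \xi'^{\,k}_{1,\beta\gamma}=\frac{\xi^k_{2\beta}+\xi^k_{3\gamma}}{\theta_k}.$$

These operators are positive and sum to $R_1$. Add the outcome $I-R_1$ with all values zero. The weighted sum is $(LY^k)_1/\theta_k=Y_1^k$, as required. Treat the other parties in the same way.

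Now expand the quadratic form of the new cost. The square terms of each old party occur twice, with weights $\mathrm{tr}(R_jM_{j\beta})\le\mathrm{tr}M_{j\beta}$. The cross terms sum to the matrix $\langle Y^k,LY^l\rangle$, which is $\Theta$. Thus

$$V'\le\Theta^{-1}(2V+\Theta)\Theta^{-1}.$$

The affine map on the right preserves operator order. It is a contraction because every $\theta_k^2>2$, and its fixed point is the positive definite matrix $\Theta(\Theta^2-2)^{-1}$. Sufficiently many iterations prove the lemma. ∎

**Lemma 6.** *For every $\eta'<\eta$ there is a random triple of unit vectors, taking finitely many values, with*

$$\mathbb E|a\rangle\langle a|,\ \ \mathbb E|b\rangle\langle b|,\ \ \mathbb E|c\rangle\langle c|\ \le\ I/n,\qquad \mathbb E|\langle abc|T\rangle|^2\ge\eta' .$$

*Proof.* Refine the estimator of Lemma 5 into rank-one outcomes $M_{i\alpha}=w_{i\alpha}|u_{i\alpha}\rangle\langle u_{i\alpha}|$, with $u_{i\alpha}$ unit vectors. Its cost is unchanged. Define

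$$(JY)_{i\alpha}=\sqrt{w_{i\alpha}}\,\langle u_{i\alpha}|Y_i|u_{i\alpha}\rangle,\qquad y^k_{i\alpha}=\sqrt{w_{i\alpha}}\,\xi^k_{i\alpha}.$$

The vectors $y^k$ have Gram matrix $V$, and $J^{\mathsf T}y^k=Y^k$.

The matrix $B=JLJ^{\mathsf T}$ has three zero diagonal blocks. Its other entries are $\sqrt{w_{i\alpha}w_{j\beta}}\;p_{i\alpha,j\beta}$, where

$$p_{i\alpha,j\beta}=\langle u_{i\alpha}u_{j\beta}|R_{ij}|u_{i\alpha}u_{j\beta}\rangle .$$

Test $B$ against the positive matrix $Z=\sum_k\theta_k^{-1}(\theta_k^2-2)^2\,y^k(y^k)^{\mathsf T}$. By construction and Lemma 5,

$$\mathrm{tr}(ZB)=W,\qquad \|Z\|_2^2\le(1+\epsilon)^2W .$$

Positivity gives $\|Z_{ij}\|_2^2\le\|Z_{ii}\|_2\|Z_{jj}\|_2$. The off-diagonal blocks therefore carry at most two thirds of $\|Z\|_2^2$, an observation used by Ando and Lin [15]. Cauchy–Schwarz and Lemma 4 now yield

$$\|B\|_2^2\ge\frac{3W}{2(1+\epsilon)^2}\ge6\eta'n$$

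for small $\epsilon$. Some pair of parties, say 1 and 2, thus satisfies

$$\sum_{\alpha,\beta}w_{1\alpha}w_{2\beta}\,p_{1\alpha,2\beta}^2\ge\eta'n .$$

Choose $(\alpha,\beta)$ with probability $w_{1\alpha}w_{2\beta}\,p_{1\alpha,2\beta}/n$. Let $a=u_{1\alpha}$ and $b=u_{2\beta}$, and let $c$ be the unit vector along $\langle ab|T\rangle$. Then $|\langle abc|T\rangle|^2=p_{1\alpha,2\beta}$, whose mean is at least $\eta'$. Finally $\mathbb E|c\rangle\langle c|=R_3/n$, while

$$\mathbb E|a\rangle\langle a|=\frac1n\sum_\alpha\langle u_{1\alpha}|R_1|u_{1\alpha}\rangle\,M_{1\alpha}\le\frac In,$$

and similarly for $b$. ∎

### C. The fidelity

Since $\Lambda(T)\le1$, Lemma 6 also gives $\mathbb E|\langle abc|T\rangle|\ge\eta'$. Lemma 1 with $M=1$ yields $nF(\psi)\ge n\eta'^4/144$. Letting $\eta'\to\eta$ proves (3).

Independent sampling loses a constant factor even when $\eta$ is near one. Appendix A avoids this loss and proves

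$$1-F\le30(1-\eta). \tag{10}$$

The function $h$ is convex with $h(1)=1$ and $h'(1)=6$, so $1-\eta\le6(1-\kappa)$. Hence $1-F\le180(1-\kappa)$. For $\kappa\le1/\sqrt2$ this inequality is trivial. The converse for flat states is proved in Appendix B, which completes Theorem 2.

## V. Entanglement between two subsystems

A PPT state whose rank equals that of one of its marginals is separable [16]. Without a restriction on the rank, PPT states can be very far from separable [17]. The theorems above give bounds between these situations. Let $F_{\rm sep}(\rho)$ be the maximum of $\|\sqrt\rho\sqrt\tau\|_1^2$ over separable states $\tau$.

**Corollary.** *Let $\rho$ be a PPT state on $\mathbb C^N\otimes\mathbb C^N$, with both marginals $I/N$ and rank at most $QN$. Then*

$$\lim_{m\to\infty}F_{\rm sep}(\rho^{\otimes m})^{1/m}\ge Q^{-8},\qquad 1-F_{\rm sep}(\rho)\le360(Q-1).$$

*If $\rho$ is real, $Q^{-8}$ can be replaced by $Q^{-4}$.*

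*Proof.* Purify $\rho$ by $\psi$, chosen real if $\rho$ is real. A PPT state satisfies the reduction criterion $\rho\le\rho_1\otimes I$ [18], so $\lambda=1/N$.

The eigenvalues $\mu_j$ of the PT are nonnegative and sum to one. As in [19], Cauchy–Schwarz gives

$$K=\sum_j\mu_j^3\ge\Big(\sum_j\mu_j^2\Big)^2=(\mathrm{tr}\rho^2)^2\ge(QN)^{-2}.$$

Thus $\kappa\ge Q^{-2}\ge1-2(Q-1)$.

Two-party marginals of a generalized GHZ state are separable, and fidelity does not decrease under a partial trace. Hence $F_{\rm sep}(\rho^{\otimes m})\ge F(\psi^{\otimes m})$. Apply Theorems 1 and 2. ∎

The PPT condition can also be relaxed. For a flat state, let $x_j$ be the eigenvalues of $N\rho_{12}^{T_2}$. They satisfy $\sum_jx_j=\sum_jx_j^2=N$. They are at least $-1$, because $\rho_{12}^{T_2}\ge-\rho_1\otimes I$; this inequality follows for pure $\rho_{12}$ from the Schmidt decomposition, and in general by mixing. Therefore

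$$N(1-\kappa)=-\sum_jx_j(1-x_j)^2\le4\sum_{x_j<0}|x_j|=4N\mathcal N,$$

where $\mathcal N$ is the negativity of $\rho_{12}$. Theorem 2 gives $1-F\le720\,\mathcal N$. For flat states of any dimension, small negativity of one pair thus forces the whole state to be close to a GHZ state.

## VI. Summary and conclusions

A large third moment of the partial transpose forces overlap with a generalized GHZ state. For many copies this holds at every nonzero value of $\kappa$, with a power law that is optimal for real states. For one copy it holds when $\kappa>1/\sqrt2$. For flat states, $1-N^2K$ determines the GHZ infidelity up to universal factors.

The implication cannot be reversed far from $\kappa=1$. The antisymmetric state of three qutrits has $F\ge1/2$, as its three cyclic terms show. Its PT has eigenvalues $-1/3$ once and $1/6$ eight times, so $K=0$.

Two questions are left open. The first is whether a dimension-free lower bound on the single-copy fidelity holds for every $\kappa\neq0$. The product vectors of Lemma 2 are entangled across the copies, and product overlaps are not multiplicative [20], so Theorem 1 does not decide this. The second is the best exponent for complex states, which by Theorem 1 lies between 2 and 4.

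## Appendix A: Proof of Eq. (10)

Take the distribution of Lemma 6 with $\eta'>0$, and write $\eta$ for $\eta'$ until the final limit. Denote its values by $(a_{1\alpha},a_{2\alpha},a_{3\alpha})$ and their probabilities by $\omega_\alpha/n$. Then $\sum_\alpha\omega_\alpha=n$ and $\sum_\alpha\omega_\alpha|a_{i\alpha}\rangle\langle a_{i\alpha}|\le I$. Put

$$q_{ij}=\sum_{\alpha,\beta}\omega_\alpha\omega_\beta\,|\langle a_{i\alpha}|a_{i\beta}\rangle|^2\,|\langle a_{j\alpha}|a_{j\beta}\rangle|^2 .$$

For $i\ne j$ this is $\|S_{ij}\|_2^2$, where $S_{ij}=\sum_\alpha\omega_\alpha|a_{i\alpha}a_{j\alpha}\rangle\langle a_{i\alpha}a_{j\alpha}|$. Since $\mathrm{tr}(S_{ij}R_{ij})\ge\eta n$ and $\|R_{ij}\|_2^2\le n$, one has $q_{ij}\ge\eta^2n$. Also $q_{ij}^2\le q_{ii}q_{jj}$. After relabelling the parties, it follows that $q_{1j}\ge\eta^2n$ for $j=1,2,3$.

Any Hermitian matrix $0\le E\le I$ defines a determinantal random subset of its indices, which contains a given set with probability equal to the corresponding principal minor [21]. Apply this to

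$$E_{\alpha\beta}=\sqrt{\omega_\alpha\omega_\beta}\,\langle a_{1\alpha}|a_{1\beta}\rangle .$$

An index is selected with probability $\omega_\alpha$. Two distinct indices are selected with probability $\omega_\alpha\omega_\beta(1-|\langle a_{1\alpha}|a_{1\beta}\rangle|^2)$. The expected number of selected triples is $n$, and their Gram matrix at party $j$ obeys

$$\mathbb E\|G_j-I\|_2^2=\Big\|\sum_\alpha\omega_\alpha|a_{j\alpha}\rangle\langle a_{j\alpha}|\Big\|_2^2-q_{1j}\le(1-\eta^2)n .$$

If the number of triples exceeds the smallest local dimension, discard the excess. The Gram matrix at that party has at least as many zero eigenvalues as there are discarded triples. The expected number retained is therefore at least $\eta^2n$. Discarding does not increase any $\|G_j-I\|_2$.

Use (5) to replace the retained triples $(a,b,c)$ by orthonormal ones $(e,f,g)$. For $\|u\|\le1$, the function

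$$a\mapsto\sqrt{1-|\langle a|u\rangle|^2}=\big\|(I-|u\rangle\langle u|)^{1/2}a\big\|$$

is 1-Lipschitz on unit vectors. Applying this at each party gives

$$\sqrt{1-|\langle efg|T\rangle|^2}\le\sqrt{1-|\langle abc|T\rangle|^2}+\|a-e\|+\|b-f\|+\|c-g\| .$$

Minkowski's inequality, for the sum over retained triples together with the expectation, yields

$$\mathbb E\sum\big(1-|\langle efg|T\rangle|^2\big)\le n\Big(\sqrt{1-\eta}+3\sqrt{1-\eta^2}\Big)^2\le28(1-\eta)n .$$

Thus $F\ge\eta^2-28(1-\eta)\ge1-30(1-\eta)$. Letting $\eta'$ increase to its limit proves (10).

## Appendix B: The converse for flat states

Complete the families attaining $F$ to orthonormal bases, and choose phases so that the diagonal coefficients $c_j=\langle e_jf_jg_j|\psi\rangle$ are nonnegative. Flatness gives $c_j\le N^{-1/2}$. The state $\gamma=N^{-1/2}\sum_j|e_jf_jg_j\rangle$ therefore satisfies

$$\langle\gamma|\psi\rangle\ge\sum_jc_j^2\ge F,\qquad \|\psi-\gamma\|^2\le2(1-F).$$

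Consider the tensor $v$ of Eq. (4). For $\gamma$ it is invariant under $\Pi$. For $\psi$ it has squared norm $N^{-2}$. Hence

$$1-\kappa=2N^2\big\|\tfrac12(I-\Pi)v(\psi)\big\|^2\le2N^2\|v(\psi)-v(\gamma)\|^2 .$$

Both states satisfy $\sum_lA_lA_l^\dagger=\sum_lA_l^\dagger A_l=I/N$. Replacing the three factors of $v$ one at a time gives $\|v(\psi)-v(\gamma)\|\le3\|\psi-\gamma\|/N$. It follows that $1-\kappa\le18\|\psi-\gamma\|^2\le36(1-F)$.
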